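# Local Forecast Reconciliation on Networks: Nearly Tight Bounds for Exactly Coherent Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasts of flows in a network must be reconciled, so that what is predicted to enter a node agrees with what is predicted to leave it. Under least-squares reconciliation, revising one base forecast can move every reconciled value. We ask how local such updates can be made when the output must remain exactly coherent.

For stable linear schemes on networks with $m$ edges, the answer is $2^{(\log m)^{1/2+o(1)}}$. We introduce `BundleRec`, which represents the reconciled forecast of any network with polynomially bounded weights as a combination of circulations. Revising a base forecast, or reading a reconciled value, touches $2^{O(\sqrt{\log m\log\log m})}\varepsilon^{-4}$ coefficients in the worst case. The output conserves flow exactly and follows the least-squares update to relative error $\varepsilon$.

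We also construct sparse unit-weight networks on which the locality or the condition number of every such representation is $2^{\Omega(\sqrt{\log m})}$. This bound needs no complexity assumption. Polylogarithmic locality is possible once coherence is relaxed, so the extra cost is due to exact coherence. The two bounds also determine, up to a factor $\sqrt{\log\log m}$ in the exponent, how sparse and well-conditioned a spanning set of the cycle space can be.

## 1 Introduction

A logistics network produces forecasts for its lanes, warehouses and stores. These are made separately and do not add up, so they are reconciled before trucks and staff are assigned. They also keep changing: a store reports new sales, a planner overrides a number, or a lane closes. Each event concerns one series, but its optimal correction can spread over the whole network.

Sharma, Estella Aguerri and Guimarans [1] formulated reconciliation on general networks and made localized updates with optimality guarantees a central goal. Such updates cannot be explicit. On a long cycle, every reconciled value is the mean of the base forecasts, so one revision changes them all. Yet that cycle is easy to maintain by storing a single coefficient. The question is whether every network admits stored coefficients such that each series interacts with only a few of them.

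We answer this question for squared loss with forecasts on edges and nodes:

1. We prove that polylogarithmic locality is impossible for stable schemes. The hard networks are explicit hierarchies with one extra grouping of their bottom series.
2. We give a nearly matching construction for every network with polynomially bounded weights, computable in randomized polynomial time.
3. We obtain worst-case $m^{o(1)}$ time for a data revision, an override or an edge closure, with exactly coherent output.
4. We locate the limits of these results. Approximate coherence allows polylogarithmic locality, while forecasts on arbitrary paths force polynomial locality.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the main bounds, and Section 5 applies them to updates. Sections 6 and 7 give open questions and conclusions. All proofs are in the appendices.

## 2 Background and Related Work

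Linear reconciliation maps the base forecasts to a vector of coefficients and then applies a summing matrix with coherent columns. Optimal combination [2] and MinT [3] have this form and are projections onto the coherent subspace. The `FlowRec` framework [1] uses identity weights on a network. It proposes keeping the old solution whenever a base forecast moves towards its reconciled value. The cycle above shows that this rule is not optimal for squared loss.

Least-squares reconciliation of edge forecasts is an electrical flow problem. It can be solved in nearly linear time, for example by adjusting fundamental cycles of a low-stretch tree [4]. Dynamic Schur complements give sublinear, polynomial update times for electrical quantities [5], and effective resistances under edge insertions can be maintained in almost-linear total time [6]. We know of no earlier representation of subpolynomial locality with exactly coherent output on general networks.

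Sparse null-space bases are a classical topic in numerical optimization [7]. Freedman and Hastings [8] showed that every graph on $n$ vertices has a cycle basis using each edge $O(\log^2 n)$ times. Knauer [9] and Long, Pettie and Saranurak [10] obtain $O(\log n)$. These results do not control conditioning.

The closest tool is the localization theorem of Schild, Rao and Srivastava [11], which we use throughout. Our recursion borrows from [12] the idea of sparsifying a graph and routing the sparsifier back. We also use metric embeddings to bound flows [13], multiplicative weights [14], and entrywise matrix sampling [15]. Our stability condition is a bounded-coefficient restriction, in the spirit of Larsen's lower bounds for linear data structures [16].

## 3 Local Reconciliation on Networks with Flows

Let $G=(V,E)$ be a directed multigraph with $n$ nodes, $m$ edges and weights $w_e>0$. Write $\|x\|^2=\sum_e w_ex_e^2$, and let $\partial x$ be the vector of net outflows of $x\in\mathbb R^E$.

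**Definition 1 (Coherent Forecast, Reconciliation).** Given supplies $b$, a forecast $y\in\mathbb R^E$ is *coherent* if $\partial y=b$. A *circulation* is a vector $x$, of any signs, with $\partial x=0$. The reconciliation of a base forecast $\hat y$ is the coherent $y^*$ minimizing $\|y^*-\hat y\|$.

Node forecasts fit this definition. A forecast of throughput becomes an edge when the node is split in two, and a forecast of supply or demand becomes an edge to one outside node. Taking $w_e$ to be the inverse error variance gives MinT with diagonal covariance.

Let $\Pi$ be the orthogonal projection onto the circulations. If $\hat y$ changes by $\Delta$, then $y^*$ changes by $\Pi\Delta$. Operator norms use $\|\cdot\|$ on $\mathbb R^E$ and the Euclidean norm on coefficients.

**Definition 2 (Local Scheme).** An $(s,\kappa,\varepsilon)$*-scheme* is a pair $S\in\mathbb R^{E\times d}$, $R\in\mathbb R^{d\times E}$, for any $d$, with:

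1. *Coherence:* every column of $S$ is a circulation.
2. *Locality:* every row of $S$ and every column of $R$ has at most $s$ nonzeros.
3. *Stability:* $\|S\|\,\|R\|\le\kappa$.
4. *Accuracy:* $\|SR-\Pi\|\le\varepsilon$.

A scheme stores the coefficients $z=R\Delta$ and reports the correction $Sz$.

**Problem 1 (Local Flow Reconciliation, `LFR`).** Given $G$, $w$ and $\varepsilon$, find a scheme with $s$ and $\kappa$ as small as possible.

## 4 Properties of the `LFR` Formulation and the `BundleRec` Framework

> **Algorithm 1: `BundleRec`** (details in Appendix A)
>
> **Require:** network $G$, weights $w$, accuracy $\varepsilon$
>
> 1. Give each edge a length that grows exponentially with its use in earlier rounds.
> 2. Cut the cycles of $\Pi$ into segments. Replace the segments by new edges, each standing for the average of $k$ random paths (a *bundle*).
> 3. Expand the resulting discrepancy in a short list of cycles. Recurse from Step 2 on the new graph to obtain a random factorization of $\Pi$.
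> 4. Repeat Steps 1–3, average the factorizations, and subsample their columns.
> 5. Sparsify the coefficient matrix and return $S,R$.

We first show what no scheme can achieve, and then that Algorithm 1 nearly attains this limit. Proofs are in Appendix A.

### 4.1 Hardness of `LFR`

**Theorem 1 (Locality Lower Bound).** For every integer $J\ge1$ there is a unit-weight network with $m=2^{(12+o(1))J^2}$ edges and $m\le 2n$ on which every $(s,\kappa,\frac12)$-scheme satisfies
$$s\kappa^2\ \ge\ \frac{4^J}{128(J+1)^2}.$$
In particular, $\max(s,\kappa)=2^{\Omega(\sqrt{\log m})}$. This holds even if $R$ may be dense.

In these networks, a circulation with small support must turn back at every level of a hierarchy. Its total flow therefore nearly doubles from each level to the next.

The model of [1] also allows forecasts on a list of paths, with each edge and node value equal to the sum of the path values through it. In that generality locality is polynomial, whatever the value of $\kappa$.

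**Theorem 2 (Path Forecasts).** For every power of two $p$ there is a network with $O(p)$ nodes, edges and paths such that every matrix whose columns span the coherent subspace has a row with $\Omega(\sqrt p)$ nonzeros.

### 4.2 Computing Local Schemes

Let $N=m\,w_{\max}/w_{\min}$.

**Theorem 3 (Locality Upper Bound).** For every network and every $0<\varepsilon\le\frac12$ there is an $(s,\kappa,\varepsilon)$-scheme with
$$s=2^{O(\sqrt{\log N\log\log N})}\,\varepsilon^{-4},\qquad \kappa=2^{O(\sqrt{\log N\log\log N})},$$
in which $SR$ is self-adjoint. It can be found in an expected number of arithmetic operations polynomial in $N$ and $1/\varepsilon$.

Each level of the recursion bundles $k$ paths and loses a polylogarithmic factor. There are $O(\log_kN)$ levels, and a further factor $k^{O(1)}$ is paid only once. Balancing these two losses gives the bound.

### 4.3 Relationship to Cycle Bases

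The *congestion* of a set of circulations is the largest number of them that use one edge. Its *condition number* is the ratio of the largest to the smallest nonzero singular value of the matrix they form.

**Corollary 1 (Sparse, Well-Conditioned Spanning Sets).** Let $s^*(m)$ be the least $s$ such that every unit-weight network with at most $m$ edges has an $(s,s,\frac12)$-scheme. Then
$$2^{\Omega(\sqrt{\log m})}\ \le\ s^*(m)\ \le\ 2^{O(\sqrt{\log m\log\log m})}.$$
The same bounds hold for the least $s$ such that every such network has a spanning set of circulations with congestion and condition number at most $s$.

Thus the bases of [8, 9, 10] cannot always have polylogarithmic condition number. Real coefficients and redundant vectors do not change this.

## 5 Fast Updates and Approximations

We now turn the scheme of Theorem 3 into update rules. Times count arithmetic operations after preprocessing. Proofs are in Appendix B.

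### 5.1 Updates for New Data

**Theorem 4 (Data Updates).** Let $y^0$ be the reconciliation of the initial base forecast. One can change any base forecast, and read any entry of a coherent forecast $\tilde y$, in $O(s)$ worst-case time. After any sequence of changes,
$$\|\tilde y-y^*\|\le\varepsilon\|y^*-y^0\|,$$
where $y^*$ is the exact reconciliation of the current base forecast.

The error does not depend on the number of updates, and the updates may depend on earlier answers.

### 5.2 Overrides and Network Disruption

Closing an edge means prescribing the value zero on it.

**Theorem 5 (Near-Minimal Redistribution).** Suppose values are prescribed on $p$ edges. In $O(p^2s+p^3)$ time one can decide whether some coherent forecast takes these values and, if so, move $\tilde y$ to one that takes them exactly. The squared norm of the change is at most $\frac{1+\varepsilon}{1-\varepsilon}$ times the least possible.

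### 5.3 Approximate Coherence

The next statement is a short consequence of [11]. It shows that Theorem 1 depends on the coherence condition.

**Theorem 6 (Relaxed Schemes).** If condition 1 of Definition 2 is dropped, every network admits $s=O(\varepsilon^{-2}\log^5m)$ and $\kappa=O(\log^4m)$.

### 5.4 Summary of Bounds

The table gives the worst-case value of $\max(s,\kappa)$ for unit weights and fixed $\varepsilon$.

| Forecasts | Coherence | Bound |
|---|---|---|
| Edges and nodes | relaxed | $O(\log^5 m)$ |
| Edges and nodes | exact | $2^{(\log m)^{1/2+o(1)}}$ |
| Edges, nodes and paths | exact | $\Omega(\sqrt m)$ |

## 6 Future Research Directions

First, our bounds differ by a factor $\sqrt{\log\log m}$ in the exponent, and the upper bound depends on the ratio of the weights. We also do not know whether preprocessing can take almost-linear time.

Second, our error is relative to the accumulated change in the optimal forecast. A scheme with $SRx=x$ for every circulation would make it relative to the incoherence of the revisions alone. We have not obtained this.

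Third, the lower bound concerns stable schemes with coherent columns, and does not cover arbitrary data structures. Capacity constraints and non-diagonal covariances also remain open.

## 7 Conclusion

Least-squares reconciliation of edge and node forecasts admits exactly coherent updates in subpolynomial time on every network with polynomially bounded weights. For stable schemes the worst-case locality is $2^{(\log m)^{1/2+o(1)}}$. The localized updates sought in [1] therefore exist in this setting, but in general they cannot be polylogarithmic.

## References

1. C. Sharma, I. Estella Aguerri, D. Guimarans. Hierarchical forecast reconciliation on networks: a network flow optimization formulation. arXiv:2505.03955, 2025.
2. R. Hyndman, R. Ahmed, G. Athanasopoulos, H. Shang. Optimal combination forecasts for hierarchical time series. *Comput. Stat. Data Anal.*, 2011.
3. S. Wickramasuriya, G. Athanasopoulos, R. Hyndman. Optimal forecast reconciliation for hierarchical and grouped time series through trace minimization. *JASA*, 2019.
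4. J. Kelner, L. Orecchia, A. Sidford, Z. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. *STOC*, 2013.
5. D. Durfee, Y. Gao, G. Goranci, R. Peng. Fully dynamic spectral vertex sparsifiers and applications. *STOC*, 2019.
6. Incremental all-pairs effective resistance in almost-linear time. arXiv:2612.24247, 2026.
7. T. Coleman, A. Pothen. The null space problem I: complexity. *SIAM J. Algebraic Discrete Methods*, 1986.
8. M. Freedman, M. Hastings. Building manifolds from quantum codes. *GAFA*, 2021.
9. K. Knauer. Logarithmic basis number of graphs and regular matroids. arXiv:2609.02080, 2026.
10. Y. Long, S. Pettie, T. Saranurak. Deterministic edge-fault-tolerant connectivity labeling schemes with nearly optimal label size. arXiv:2609.09031, 2026.
11. A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. *SODA*, 2018. arXiv:1708.01632.
12. J. Kelner, Y. T. Lee, L. Orecchia, A. Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. *SODA*, 2014.
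13. N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.
14. S. Arora, E. Hazan, S. Kale. The multiplicative weights update method. *Theory of Computing*, 2012.
15. D. Achlioptas, F. McSherry. Fast computation of low-rank matrix approximations. *JACM*, 2007.
16. K. G. Larsen. On range searching in the group model and combinatorial discrepancy. *SIAM J. Comput.*, 2014.
17. J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 1985.
18. I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.
19. B. Awerbuch, D. Peleg. Sparse partitions. *FOCS*, 1990.
20. D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
21. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

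## Appendix A. Properties of the `LFR` Formulation and the `BundleRec` Framework

### A.1 Hardness of `LFR`

**Proof of Theorem 1.**

*Step 1: The network.* Put $\Lambda=4^J$ and choose a prime $q$ with $J\Lambda^2\le q\le2J\Lambda^2$. For $0\le j\le J$, the edges of level $j$ are the pairs $(f,\mathbf t)$, where $f\in\mathbb F_q[X]$ has degree at most $J$ and $\mathbf t\in\mathbb F_q^j$. All edges of level 0 leave a common root. For $j<J$, the head of $(f,\mathbf t)$ is the tail of its $q$ *children* $(f,(\mathbf t,t))$, $t\in\mathbb F_q$.

Let $m_{\mathbf t}=\prod_i(X-t_i)$. Two edges lie in the same *cell* if they have the same $\mathbf t$ and their polynomials are congruent modulo $m_{\mathbf t}$. Each cell of level $J$ has $q$ edges, and we identify their heads.

Give level $j$ the weight $q^j$. Replacing each such edge by a path of $q^j$ unit edges preserves circulations and their norms, so we may calculate in the weighted network. The unit-weight network has $m=\sum_jq^{J+1+2j}=2^{(12+o(1))J^2}$ and $m\le2n$.

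We use two properties.

(a) *A circulation sums to zero on every cell.* At level $J$ this is flow conservation. It passes upwards because the children of the edges of a cell form a union of cells.

(b) *Two distinct edges of one cell have children in a common cell for at most $J$ values of $t$.* Indeed, $f-f'=m_{\mathbf t}g$ with $g\ne0$ and $\deg g\le J$. The children indexed by $t$ share a cell exactly when $g(t)=0$.

*Step 2: Sparse circulations are small at level 0.* For a circulation $x$, let $n_j$ count its nonzero edges of level $j$, and put $D=D(x)=\sum_jq^{-j}n_j$. We claim that
$$\sum_{e\text{ of level }0}x_e^2\ \le\ \frac{16D}{\Lambda}\|x\|^2.\tag{1}$$
Assume $\|x\|=1$. Also assume $D\le\Lambda$, since otherwise (1) is trivial. By Cauchy–Schwarz, every set $A$ of edges of level $j$ satisfies
$$\sum_{e\in A}|x_e|\le\sqrt{|A|q^{-j}}.\tag{2}$$

Call a cell *crowded* if it has more than $\Lambda$ nonzero edges. Let $a_j$ be the sum of $|x_e|$ over the uncrowded cells of level $j$. Level 0 is a single uncrowded cell, and $a_J\le\sqrt D$ by (2).

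Let $A$ consist of all children of nonzero edges in uncrowded cells of level $j<J$. Conservation gives $\sum_A|x_e|\ge a_j$. First delete every member of $A$ that shares its cell with another member. By (b), this deletes at most $Dq^j\Lambda J\le Dq^{j+1}/\Lambda$ edges. Next delete the remaining members in crowded cells. There is at most one per crowded cell, hence at most $Dq^{j+1}/\Lambda$ in all. By (2), the deleted edges carry total absolute flow at most $\eta=\sqrt{2D/\Lambda}$.

The surviving edges lie in distinct uncrowded cells. By (a), the cell of a survivor $e$ carries total absolute flow at least $2|x_e|$. Therefore $a_{j+1}\ge2(a_j-\eta)$, and
$$a_0\le2^{-J}a_J+2\eta\le(1+2\sqrt2)\sqrt{D/\Lambda}.$$
The left side of (1) is at most $a_0^2$, which proves the claim.

*Step 3: Some circulations are large at level 0.* Fix an edge $e$ of level 0. Its $q^J$ descendants of level $J$ lie in distinct cells. Give each the flow $q^{-J}(1-1/q)$, and give the other edges of these cells the flow $-q^{-J-1}$. Extend upwards by summation.

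This gives a circulation $x$ with $x_e=1-1/q$. Level $J$ contributes $1-1/q$ to $\|x\|^2$, and by Cauchy–Schwarz no level contributes more. Hence
$$\|\Pi\mathbf 1_e\|^2\ge \frac{x_e^2}{\|x\|^2}\ge\frac1{2(J+1)}.$$

*Step 4: Counting.* Take a scheme on the unit-weight network. Its columns $x_i$ satisfy $\|x_i\|\le\|S\|$ and $\sum_iD(x_i)\le s(J+1)q^{J+1}$. Sum (1) over the columns and average over the $q^{J+1}$ edges of level 0. Some such edge $e$ has
$$\|S^\top\mathbf 1_e\|^2\le16s(J+1)\|S\|^2/\Lambda.$$
Coherence gives $S^\top=S^\top\Pi$, so accuracy gives
$$\|R\|\,\|S^\top\mathbf 1_e\|\ge\|(SR)^\top\Pi\mathbf 1_e\|\ge\tfrac12\|\Pi\mathbf 1_e\|.$$
With Step 3, this yields $s\kappa^2\ge\Lambda/(128(J+1)^2)$. ∎

**Proof of Theorem 2.** Join consecutive nodes among $0,\dots,p$ by two parallel edges. Let $H$ be a $p\times p$ Hadamard matrix. Path $j$ takes the first edge at stage $i$ if $H_{ij}=1$, and the second otherwise. For path values $z\neq0$, the two edge values at stage $i$ differ by $(Hz)_i$.

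We apply the standard uncertainty argument. If $z$ has $a$ nonzeros, then $|(Hz)_i|^2\le a\|z\|^2$, while $\|Hz\|^2=p\|z\|^2$. So every nonzero coherent vector has at least $a+p/a\ge2\sqrt p$ nonzeros. A spanning matrix has at least $p$ nonzero columns and only $4p+1$ rows. ∎

### A.2 Tools for Computing Local Schemes

Graphs below may have loops and parallel edges. Paths and cycles ignore directions and are identified with their signed indicator vectors. Weights act as resistances, so the Laplacian $L$ has quadratic form $\sum_{e=uv}(\phi_u-\phi_v)^2/w_e$. The dual norm is $\|\theta\|_*^2=\sum_e\theta_e^2/w_e$.

For a matrix $M$ between weighted spaces, $|M|$ is its entrywise absolute value and $\|M\|_{\rm abs}$ is the operator norm of $|M|$. This norm is submultiplicative. It is the least constant $c$ such that $\||M|^\top\theta\|_*\le c\|\theta\|_*$ for all $\theta\ge0$.

We may assume that $N$ exceeds an absolute constant. All graphs will have size and total length $N^{O(1)}$. The letter $K$ denotes a fixed power of $\log N$, which may change between occurrences.

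We use the following known results.

- **Localization** [11, Theorem 1.5]. Every weighted graph with $m$ edges has $\|I-\Pi\|_{\rm abs}=O(\log^2m)$. Hence $\|\Pi\|_{\rm abs}=O(\log^2m)$.
- **Embedding** [17]. Every $n$-point metric embeds in Euclidean space with distortion $O(\log n)$.
- **Spanners** [18]. Every unweighted graph on $n$ vertices has a subgraph with $O(n)$ edges that stretches distances by $O(\log n)$.
- **Covers** [19]. For every $h\ge1$, such a graph has connected induced subgraphs of radius $O(h\log n)$ such that each ball of radius $h$ lies in one of them and each vertex lies in $O(\log n)$ of them.
- **Sparsification** [20, 21]. Let $\rho_e$ be the effective resistance across $e$, and let $c$ be a large constant. Keep each edge independently with probability $p_e=\min(1,c\rho_e\log N/w_e)$ and give it weight $p_ew_e$. With high probability, the new Laplacian lies between $L/2$ and $2L$.
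- **Matrix Bernstein** [21]. Let $X_i$ be independent matrices with dimensions at most $d$ and $\|X_i\|\le a$. Suppose $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$ have norm at most $v$. Then $\|\sum(X_i-\mathbb EX_i)\|=O(\sqrt{v\log d}+a\log d)$ with probability at least $1-d^{-10}$.
- **Schur test.** Let $M$ map a space with weights $w'$ to one with weights $w$. If positive vectors $u',u$ satisfy $|M|u'\le au$ and $|M|^\top(wu)\le a'w'u'$ entrywise, then $\|M\|_{\rm abs}\le\sqrt{aa'}$.

**Lemma 1 (Electrical Routing).** Let $G_1,G_2$ be weighted graphs on $V$ with $L_{G_1}\preceq2L_{G_2}$. For each edge $h$ of $G_1$, let column $h$ of $U$ be the unit electrical flow in $G_2$ between the ends of $h$. Then $\|U\|_{\rm abs}\le K$.

**Proof.** Let $\Pi_2$ be the projection for $G_2$. Fix $\theta\ge0$ and put $\theta'=|I-\Pi_2|^\top\theta$. Localization gives $\|\theta'\|_*\le K\|\theta\|_*$.

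Column $h$ equals $(I-\Pi_2)\gamma$ for any path $\gamma$ in $G_2$ joining the ends of $h$. Choosing a shortest path for the lengths $\theta'$ gives $(|U|^\top\theta)_h\le d(h)$, the $\theta'$-distance between these ends.

Embed this distance, on each component, by a non-expanding map $\Phi$ of distortion $O(\log n)$. Applying the Laplacian inequality to each coordinate gives
$$\sum_{h}\frac{d(h)^2}{w_h}\le K\sum_{uv\in G_1}\frac{|\Phi_u-\Phi_v|^2}{w_{uv}}\le2K\sum_{uv\in G_2}\frac{|\Phi_u-\Phi_v|^2}{w_{uv}}\le2K\|\theta'\|_*^2.\qquad∎$$

From now on, edges also have *lengths* $\ell_e\ge1$, distinct from their weights. Write $\ell(A)=\sum_{e\in A}\ell_e$ and $|x|_\ell=\sum_e\ell_e|x_e|$.

**Lemma 2 (A Short List of Cycles).** There is a list of simple cycles of total length at most $K\ell(E)$ such that every circulation has an expansion $x=\sum_Cg_CC$ in the list with $\sum_C|g_C|\ell(C)\le K|x|_\ell$.

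**Proof.** Treat components separately. Round lengths up and subdivide, so that the graph is connected and has $W\le2\ell(E)$ unit edges. By flow decomposition, it suffices to expand a simple cycle. We may put closed walks in the list, since each splits into simple cycles of no greater total length.

*Step 1: The list.* For powers of two $r\le4W$, let $V_r$ be a maximal set of vertices at pairwise distance at least $r$. Disjointness of open balls of radius $r/2$ gives $|V_r|=O(W/r)$. Let $c_r(v)$ be a nearest point of $V_r$ to $v$. It is within distance $r$ of $v$, and $c_1(v)=v$.

For $r\le 2W$, join the points of $V_r\cup V_{2r}$ at distance at most $3r$ and take a spanner. Realize its $O(W/r)$ edges by shortest paths, called *$r$-links*. For each joined pair, fix a walk $[a,a']_r$ of $O(\log N)$ $r$-links, with $[a,a]_r=0$.

For $r\le W$, let $Y_r$ be the multigraph whose edges are the $r$-links and $2r$-links, together with the unit edges if $r=1$. Take a cover of $Y_r$ with $h$ a large multiple of $\log N$. In each subgraph of the cover, list all fundamental cycles of a breadth-first tree. This gives $KW/r$ closed walks of length at most $Kr$ each. Every closed walk with at most $h$ edges in $Y_r$ is a signed sum of at most $h$ of them. The total length over all $r$ is at most $KW$.

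*Step 2: The expansion.* Let $C$ visit $v_0,\dots,v_p=v_0$, and set $v_i=v_p$ for $i>p$. Define
$$C_r=\sum_{i\ge0}\,[c_r(v_{ir}),c_r(v_{(i+1)r})]_r.$$
Then $C_r=0$ for $r\ge p$. The difference $C-C_1$ is a sum of $p$ closed walks with at most $h$ edges in $Y_1$.

For $r<p$, insert the walks $[c_r(v_{2ir}),c_{2r}(v_{2ir})]_r$ in both directions. This writes $C_r-C_{2r}$ as a sum of $\lceil p/(2r)\rceil$ closed walks with at most $h$ edges in $Y_r$. Each difference therefore has an expansion of total length at most $Kp$. Sum over $r$. ∎

### A.3 Factorizations with Small Average Support

Let $T$ be a matrix from a weighted space into the circulations of $G$. A *random factorization* of $T$ consists of a fixed matrix $R$ with $\|R\|_{\rm abs}\le1$ and a random matrix $X$ whose columns $x_i$ are circulations, such that $\mathbb E[X]R=T$. Its *cost* is
$$\mathbb E\sum_i(1+\|x_i\|^2)\,\ell(\operatorname{supp}x_i).$$
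Write $\operatorname{cost}(T)$ for the infimum, and $\operatorname{cost}(G)=\operatorname{cost}(\Pi)$. Stacking and rescaling factorizations gives three rules:

- $\operatorname{cost}(T_1+T_2)\le2\operatorname{cost}(T_1)+2\operatorname{cost}(T_2)$.
- If $\|M\|_{\rm abs}\le a$ and $a\ge1$, then $\operatorname{cost}(TM)\le a^2\operatorname{cost}(T)$.
- $\operatorname{cost}(G)$ is unchanged when all weights are scaled, and does not decrease when lengths increase.

**Lemma 3 (Short Columns).** Suppose that $w\le\ell$ and $\ell(E)\le2W$. If $\||T|^\top\ell\|_*^2\le KW$, then $\operatorname{cost}(T)\le KW$.

**Proof.** Rescale the domain to have unit weights. The columns $t_j$ then have lengths $a_j=|t_j|_\ell$ with $\sum a_j^2\le KW$. Expand $t_j=\sum_Cg_{Cj}C$ by Lemma 2. Omitting zero columns and unused cycles, put
$$m_C=\sum_j\frac{|g_{Cj}|a_j}{\ell(C)},\qquad x_C=\sqrt{m_C}\,C,\qquad R_{Cj}=\frac{g_{Cj}}{\sqrt{m_C}}.$$
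Then $T=XR$. By Cauchy–Schwarz,
$$\||R|v\|^2\le\sum_C\sum_j|g_{Cj}|\,\ell(C)\,\frac{v_j^2}{a_j}\le K\|v\|^2.$$
Since $w\le\ell$, we have $\|x_C\|^2\le m_C\ell(C)$. Hence
$$\sum_C(1+\|x_C\|^2)\ell(C)\le\sum_C\ell(C)+\sum_ja_j\sum_C|g_{Cj}|\ell(C)\le KW.$$
Finally, divide $R$ by $\sqrt K$ and multiply $X$ by $\sqrt K$. ∎

Together with localization, Lemma 3 handles $T=\Pi$ when $w=\ell$. The next lemma deals with edges whose lengths are much larger than their weights.

**Lemma 4 (Bundling).** Let $k\ge2$ be an integer and let $E$ be the disjoint union of $A$ and $F$. Suppose that
$$w=\ell\text{ on }A,\qquad w\le\ell\text{ on }F,\qquad \ell(A)\le W,\qquad\ell(F)\le W/k^2.$$
Then there is a set $A'$ of new edges on $V$, with $\ell=k^2w\ge1$ on $A'$ and $\ell(A')\le KW$, such that $G'=(V,A'\cup F)$ satisfies
$$\operatorname{cost}(G)\le K\bigl(W+\operatorname{cost}(G')\bigr).$$
Here $K$ does not depend on $k$.

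**Proof.**

*Step 1: Cutting cycles into segments.* Decompose each column as $\Pi\mathbf 1_e=\sum_C\mu_{e,C}C$, using at most $|E|$ simple cycles, with $\mu_{e,C}>0$ and no cancellation on any edge. An *arc* is one of these cycles or a subpath of one. There are polynomially many arcs.

For each power of two $r$ with $1\le r\le\ell(F)$, choose $F_r\subseteq F$ of size at most $K\ell(F)/r$ that meets every arc $\sigma$ with $\ell(\sigma\cap F)\ge r$. Sampling each $e\in F$ with probability $\min(1,c\ell_e\log N/r)$ achieves this with constant probability. By taking unions, we may assume $F_r\supseteq F_{2r}$.

Starting with each cycle, apply the following rule. If an arc $\sigma$ has $\ell(\sigma\cap F)>\ell(\sigma\cap A)$, take the largest power of two $r\le\ell(\sigma\cap F)$, so that $r>\ell(\sigma)/4$. Remove an edge of $F_r$ from $\sigma$ and continue with the nonempty arcs that remain.

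Call the final arcs *segments*. Each satisfies
$$\ell(\sigma)\le2w(\sigma\cap A).\tag{3}$$
Let $r(\sigma)$ be the least power of two that is at least $\max(1,\ell(\sigma)/4)$. If $\sigma$ is not a whole cycle, both its ends are endpoints of edges of $F_{r(\sigma)}$. This is because each end was created in an arc containing $\sigma$, and the sets $F_r$ are nested.

*Step 2: The segment graph.* Choose $\alpha\le K$ with $\alpha\ge\max(1,\|\Pi\|_{\rm abs})$. Put
$$u=\sum_{i\ge0}(2\alpha)^{-i}|\Pi|^i\mathbf 1,\qquad\omega_e=w_eu_e.$$
Then $u>0$ and $|\Pi|u\le2\alpha u$. Since $\Pi$ is self-adjoint, also $|\Pi|^\top\omega\le2\alpha\omega$.

Form a graph $\Gamma$ on $V$ with one edge for each occurrence of a segment. Whole cycles become loops. If $\sigma$ comes from cycle $C$ of column $e$, set
$$u_\sigma=u_e\mu_{e,C},\qquad w_\sigma=\omega(\sigma)/u_\sigma.$$
Let $P$ map each edge of $\Gamma$ to its segment in $G$. Let $Z_\Gamma$ have entry $\mu_{e,C}$ at $(\sigma,e)$ and zeros elsewhere. Let column $e$ of $Z_F$ be the part of $\Pi\mathbf 1_e$ carried by the removed edges. Then
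$$\Pi=PZ_\Gamma+Z_F,$$
and each column of the pair $(Z_\Gamma,Z_F)$ is a circulation in $\Gamma\cup F$.

The absence of cancellation gives $|Z_F|\le|\Pi|$ and the following relations, where $(u_\sigma)$ and $(\omega(\sigma))$ are vectors indexed by segments:
$$Z_\Gamma u=(u_\sigma),\qquad Z_\Gamma^\top(\omega(\sigma))\le2\alpha\omega,$$
$$|P|(u_\sigma)\le2\alpha u,\qquad |P|^\top\omega=(\omega(\sigma)).$$
By the Schur test, $P$, $Z_\Gamma$ and $Z_F$ have absolute norm at most $K$. Apply $|P|^\top$ to the vector $w\mathbf 1_A$, whose squared dual norm is $w(A)\le W$. With (3), this gives
$$\sum_{\sigma\in\Gamma}\ell(\sigma)^2/w_\sigma\le KW.\tag{4}$$

*Step 3: A sparsifier of small total weight.* For each $r$, the non-loop edges of $\Gamma$ with $r(\sigma)=r$ have at most $2|F_r|$ endpoints. Take an unweighted spanner of them. Let $B$ be the set of edges of $G$ on the selected segments, over all $r$. Then
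$$\ell(B)\le\sum_rO(r|F_r|)\le K\ell(F).$$
Add to $\Gamma$ one copy of each $e\in B$, as a one-edge segment of weight $\ell_e$ with a zero row in $Z_\Gamma$. Since $w_e\le\ell_e$, the bound $\|P\|_{\rm abs}\le K$ still holds. So does (4).

Consider effective resistances $\rho$ in the enlarged $\Gamma$. An added edge has $\rho_e\le\ell_e$. An original non-loop segment has $\rho_\sigma\le Kr(\sigma)$, because $B$ contains a path of at most that weight between its ends. If $L_r$ is the Laplacian of the original segments with $r(\sigma)=r$, then
$$\sum_{r(\sigma)=r}\rho_\sigma/w_\sigma=\operatorname{tr}(L_\Gamma^+L_r)\le\operatorname{rank}L_r\le2|F_r|.$$
It follows that $\sum_{\sigma\in\Gamma}\rho_\sigma^2/w_\sigma\le K\ell(F)$.

Now sparsify $\Gamma$. The expected total weight is $\sum p_\sigma^2w_\sigma\le K\sum\rho_\sigma^2/w_\sigma$. Hence with constant probability we obtain a loopless graph $H$ with
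$$\tfrac12L_\Gamma\preceq L_H\preceq2L_\Gamma,\qquad w(H)\le KW/k^2.\tag{5}$$

*Step 4: Bundles.* Let $U_1$ route $\Gamma$ electrically in $H$, and let $U_2$ route $H$ electrically in $\Gamma$. Both have absolute norm at most $K$ by Lemma 1. For $h\in H$, put $r_h=\sum_\sigma|(U_2)_{\sigma h}|\,\ell(\sigma)\ge1$. By (4),
$$\sum_hr_h^2/w_h\le KW.\tag{6}$$

Column $h$ of $U_2$ is acyclic, so it is the mean of a random path that follows its direction. Expand this path into a walk in $G$ and erase loops. The result has expected length at most $r_h$. Let $\gamma_h$ be this path conditioned on having length at most $2r_h$, an event of probability at least $\frac12$. Let $\bar P$ have columns $\mathbb E\gamma_h$. Then $|\bar P|\le2|P||U_2|$, so $\|\bar P\|_{\rm abs}\le K$.

Replace $h$ by $n_h=\lceil2r_h/(kw_h)\rceil$ parallel copies, each of weight $n_hw_h$ and length $k^2n_hw_h$. These copies form $A'$. A copy of $h$ has weight at least $2r_h/k$ and length at least $2kr_h$. By (5) and (6),
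$$\ell(A')=k^2\sum_hn_h^2w_h\le2k^2w(H)+8\sum_hr_h^2/w_h\le KW.$$

Define a random linear map $\iota$ from flows on $G'$ to flows on $G$. It is the identity on $F$. It sends each copy of $h$, independently, to the average of $k$ independent samples of $\gamma_h$. This map preserves net outflows.

The $k$ paths for a copy have total length at most the length of that copy. Since $w\le\ell$ in $G$, their average has variance at most $2r_h/k$, which is at most the weight of the copy. Also, $\mathbb E\iota$ acts on $A'$ by adding the flows on parallel copies, which has norm one, and applying $\bar P$. Thus every fixed $y$ satisfies
$$\ell(\operatorname{supp}\iota y)\le\ell(\operatorname{supp}y)\ \text{ always},\qquad\mathbb E\|\iota y\|^2\le K\|y\|^2.\tag{7}$$

*Step 5: Combining the parts.* Let $\Sigma$ be the isometry that splits the flow on each $h$ evenly among its copies. The matrix $M=(\Sigma U_1Z_\Gamma,Z_F)$ maps into the circulations of $G'$ and has $\|M\|_{\rm abs}\le K$. If $\Pi'$ is the projection for $G'$, then
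$$\Pi=(\mathbb E\iota)\,\Pi'M+T,\qquad T=(P-\bar PU_1)Z_\Gamma.$$

Given a random factorization $(X',R')$ of $\Pi'$, draw $\iota$ independently. Then $(\iota X',R')$ factorizes $(\mathbb E\iota)\Pi'$. By (7) and the second rule, the first term costs at most $K\operatorname{cost}(G')$.

The columns of $T$ are circulations, and
$$|T|^\top\ell\le Z_\Gamma^\top\Bigl((\ell(\sigma))_\sigma+2|U_1|^\top(r_h)_h\Bigr).$$
By (4) and (6), this vector has squared dual norm at most $KW$. Lemma 3 gives $\operatorname{cost}(T)\le KW$, and the first rule completes the proof. ∎

**Lemma 5 (Arbitrary Lengths).** There is $Q=2^{O(\sqrt{\log N\log\log N})}$ such that, for all lengths $\ell\ge1$ with $\ell(E)\le2m$, the projection $\Pi$ of the input network has a random factorization of cost at most $Qm$. It can be constructed and sampled in expected time polynomial in $N$.

**Proof.** Scale the weights so that $w_{\max}=1$. Then $1\le\ell_e/w_e\le2N$. Start with $A=\emptyset$, $F=E$ and $W_0=2mk^2$.

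Apply Lemma 4 and multiply all weights by $k^2$, so that $w=\ell$ on $A'$. For every edge of $F$ that now has $w_e\ge\ell_e$, raise its length to $w_e$ and move it to $A'$. Its length grows by a factor of at most $k^2$, so these edges add at most $W_0$ to $\ell(A')$. The hypotheses of Lemma 4 hold again with $W_{i+1}=KW_i$.

After $t=\lceil\log(2N)/(2\log k)\rceil$ rounds, $F$ is empty. Then $w=\ell$, and localization with Lemma 3 bounds the remaining cost by $KW_t$. The total cost is at most $K^{O(t)}k^2m$.

Take $k=\lceil2^{\sqrt{\log N\log\log N}}\rceil$. Then $W_i\le N^2$ throughout, so one fixed power of $\log N$ serves as $K$ in every round, and the total is at most $Qm$. Every construction above is explicit. The random choices of $F_r$ and $H$ can be checked and repeated until they succeed. ∎

### A.4 From Average to Worst-Case Locality

We now multiply coordinate $e$ by $\sqrt{w_e}$. This preserves supports and absolute norms, and makes all norms Euclidean.

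**Lemma 6 (Sparsifying the Coefficients).** Let $M$ be a symmetric $d\times d$ matrix with $\|M\|_{\rm abs}\le2$, and let $0<\delta\le1$. One can find a matrix $B$ with $O(\delta^{-2}\log 2d)$ nonzeros per row, $\|B\|\le3$ and $\|M-B-B^\top\|\le\delta$.

**Proof.** The vector $u=\sum_{i\ge0}4^{-i}|M|^i\mathbf 1$ is positive and satisfies $|M|u\le4u$. Order the indices by increasing $u$. Let $U$ be the upper triangle of $M$ with the diagonal halved, so that $M=U+U^\top$ and $\|U\|\le2$.

Form $B$ by keeping each nonzero entry independently with probability $p_{ij}=\min(1,\beta|U_{ij}|u_j/u_i)$ and dividing it by $p_{ij}$. Each row keeps at most $4\beta$ entries in expectation.

An entry with $p_{ij}<1$ has size at most $1/\beta$ and second moment at most $|U_{ij}|u_i/(\beta u_j)$. These moments sum to at most $4/\beta$ in each column. The same holds in each row, because $u_i/u_j\le u_j/u_i$. For $\beta=c\delta^{-2}\log2d$, matrix Bernstein gives $\|B-U\|\le\delta/2$, and a Chernoff bound gives the sparsity. ∎

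**Proof of Theorem 3.** If $\varepsilon<1/m$, take $S=R=\Pi$. Otherwise it suffices to achieve accuracy $O(\varepsilon)$.

*Step 1: Balancing the load.* Put $\beta=(2Qm/\varepsilon)^2$ and run $\tau=\lceil c\beta\varepsilon^{-2}\log N\rceil$ rounds. In round $t$, set
$$\pi_t(e)=\exp\Bigl(\sum_{t'<t}\nu_{t'}(e)/\beta\Bigr),\qquad\ell_e=1+\frac{m\,\pi_t(e)}{\pi_t(E)}.$$
Draw $(X_t,R_t)$ from Lemma 5. Define the load $\nu_t(e)$ as the sum of $1+\|x\|^2$ over the columns $x$ of $X_t$ that use $e$. Conditionally on the past,
$$\mathbb E\sum_e\pi_t(e)\nu_t(e)\le Q\pi_t(E),\qquad\mathbb E\,\nu_t(E)\le Qm.$$

If $\nu_t(E)>\beta$, replace $X_t$ and its loads by zero. Since $\|X_tR_t\|_F^2\le\nu_t(E)$, this moves the conditional mean of $X_tR_t$ from $\Pi$ by at most $Qm/\sqrt\beta=\varepsilon/2$. The deviations from the conditional means are martingale differences, so their average has mean squared Frobenius norm at most $\beta/\tau$.

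Using $e^x\le1+2x$ on $[0,1]$, we also get $\mathbb E\,\pi_{\tau+1}(E)\le m\,e^{2Q\tau/\beta}$. By Markov's inequality, with probability at least $0.9$,
$$\Bigl\|\frac1\tau\sum_tX_tR_t-\Pi\Bigr\|\le\varepsilon,\qquad\frac1\tau\sum_t\nu_t(e)\le3Q\quad\text{for all }e.$$

Index the nonzero columns of all rounds by $i$. For a column $x$, put $p_i=(1+\|x\|^2)/\tau$. Divide $x$ and its row of $R_t$ by $\sqrt{1+\|x\|^2}$ to obtain $x_i$ and $g_i^\top$. Then $\|x_i\|,\|g_i\|\le1$ and
$$\Bigl\|\sum_ip_ix_ig_i^\top-\Pi\Bigr\|\le\varepsilon,\qquad\Bigl\|\sum_ip_i|g_i||g_i|^\top\Bigr\|\le1,\qquad\sum_{i:\,x_{i,e}\ne0}p_i\le3Q.$$
The last bound also gives $\|\sum p_ix_ix_i^\top\|\le3Q$, because $\langle x_i,v\rangle^2\le\sum_{e\in\operatorname{supp}x_i}v_e^2$.

*Step 2: Sampling columns.* Let $\lambda=cQ\varepsilon^{-2}\log N$. Make $\lceil\lambda p_i\rceil$ copies of index $i$, and keep each independently with probability $\lambda p_i/\lceil\lambda p_i\rceil$. Let $Y$ have the kept $x_i/\sqrt\lambda$ as columns, and let $Z$ have the corresponding $g_i^\top/\sqrt\lambda$ as rows.

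Apply matrix Bernstein to $YZ$, $YY^\top$ and $|Z|^\top|Z|$. In each case $a=1/\lambda$ and $v\le3Q/\lambda$. With high probability,
$$\|YZ-\Pi\|\le2\varepsilon,\qquad\|Y\|^2\le4Q,\qquad\|Z\|_{\rm abs}^2\le2.$$
By a Chernoff bound, every row of $Y$ has $O(\lambda Q)$ nonzeros. In particular, $Y$ has $N^{O(1)}$ columns.

*Step 3: The scheme.* Apply Lemma 6 to $M=ZZ^\top$ with $\delta=\varepsilon/Q$, and set
$$S=[\,YB\ \ Y\,],\qquad R=[\,Y\ \ YB\,]^\top.$$
Then $SR=Y(B+B^\top)Y^\top$ is symmetric. It is within $4\varepsilon$ of $(YZ)(YZ)^\top$, which is within $O(\varepsilon)$ of $\Pi$.

All columns of $S$ are circulations, and $\|S\|\|R\|=O(Q)$. Each row of $YB$ combines $O(\lambda Q)$ rows of $B$. Hence $s=O(Q^4\varepsilon^{-4}\log^2N)$. These properties can be checked in polynomial time, and the construction is repeated if one fails. ∎

**Proof of Corollary 1.** The bounds on $s^*$ follow from Theorems 1 and 3. A spanning set $S$ with $R=S^+$ has $SR=\Pi$, and $\|S\|\|R\|$ is its condition number, so Theorem 1 applies. Conversely, a scheme with $\varepsilon=\frac12$ has $\|S^\top x\|\ge\|x\|/(2\|R\|)$ for every circulation $x$. Its columns therefore span the circulations with condition number at most $2\kappa$. ∎

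## Appendix B. Fast Updates and Approximations

We keep the Euclidean coordinates of Appendix A.4 and write $\tilde\Pi=SR$. This matrix is symmetric and its range consists of circulations. Hence
$$\tilde\Pi=\tilde\Pi\Pi,\qquad(1-\varepsilon)\Pi\preceq\tilde\Pi\preceq(1+\varepsilon)\Pi.$$

**Proof of Theorem 4.** Store $y^0$ and $z=R\Delta$, where $\Delta$ is the total change in the base forecast. An update adds a multiple of one column of $R$ to $z$. A query evaluates one entry of $\tilde y=y^0+Sz$. Both take $O(s)$ time, and $\tilde y$ is coherent. Finally, $y^*-y^0=\Pi\Delta$ and $\tilde y-y^*=(\tilde\Pi-\Pi)\Pi\Delta$. ∎

**Proof of Theorem 5.** Let $D$ be the set of $p$ edges, and let $a$ be the required change on $D$. Compute the principal submatrix $\tilde\Pi_{DD}$ in $O(p^2s)$ time. Since $\tilde\Pi$ is positive semidefinite with range equal to the circulation space, the range of $\tilde\Pi_{DD}$ is the set of restrictions of circulations to $D$. So the prescription is feasible exactly when $\tilde\Pi_{DD}v=a$ has a solution.

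Extend a solution $v$ by zeros and add $Rv$ to the stored coefficients. The forecast changes by the circulation $x=\tilde\Pi v$, which equals $a$ on $D$. Any other such circulation $x'$ satisfies $(x'-x)^\top\tilde\Pi^+x=(x'-x)^\top v=0$. Therefore
$$\frac{\|x\|^2}{1+\varepsilon}\le x^\top\tilde\Pi^+x\le x'^\top\tilde\Pi^+x'\le\frac{\|x'\|^2}{1-\varepsilon}.\qquad∎$$

**Proof of Theorem 6.** Take $\alpha=O(\log^2m)$ with $\alpha\ge\max(1,\|\Pi\|_{\rm abs})$. Apply Lemma 6 to $\Pi/\alpha$ with $\delta=\varepsilon/\alpha$. The matrices $S=[\,\alpha B\ \ I\,]$ and $R=[\,I\ \ \alpha B\,]^\top$ satisfy the stated bounds. ∎
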